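\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand*{\M}{\mathbb M}
\newcommand*{\R}{\mathbb R}
\newcommand*{\PP}{\mathbb P}
\newcommand*{\bX}{\mathbf X}
\newcommand*{\bY}{\mathbf Y}
\DeclareMathOperator{\mes}{mes}

\begin{document}
\begin{frontmatter}
\title{Optimal recovery from random functions on classes\\ given by integral constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A multiplication operator is to be recovered in $L_2$ from an unbiased random function whose variance is at most $\delta^2$ at each point. Linear methods are known to be optimal on ellipsoids. We prove that, over a $\sigma$-finite non-atomic measure space, affine methods are exactly optimal on every class defined by arbitrary pointwise constraints and by requiring finitely many integrals to lie in a convex set. The class need not be convex or symmetric. For random vectors this is false: on the unit ball of $\ell_1^n$ an affine method of recovering the vector itself is optimal if and only if $n\delta^2$ lies in an explicit neighbourhood of an integer. As applications, we find optimal methods for derivatives on a class of positive definite functions, and for the heat equation on a weak-type class.
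\end{abstract}

\begin{keyword}
optimal recovery \sep random functions \sep affine methods \sep least favourable noise \sep Fourier transform
\MSC[2020] 41A65 \sep 62C20 \sep 60G35
\end{keyword}
\end{frontmatter}

\section{Introduction}

Recovery from inaccurate information has been studied both for deterministic and for random errors (see \cite{MR}, \cite{Pl}). For Gaussian errors the quality of linear methods depends on the shape of the class. They are asymptotically optimal on Sobolev-type ellipsoids \cite{Pi} and optimal up to a constant on quadratically convex orthosymmetric sets \cite{DLM}, but they can lose an arbitrarily large factor on $\ell_p$-balls with $p<2$ \cite{DJ}. When only the covariance of the error is restricted, optimality up to logarithmic factors is known for intersections of ellipsoids and related sets \cite{JN}.

Exact results are available when the error has mean zero and bounded variance in each coordinate, and its distribution is otherwise arbitrary and may depend on the signal. For random vectors they were obtained in \cite{Kr} and \cite{MO}, and for random functions by Osipenko \cite{Os}, whose setting we follow. These papers deal with ellipsoids, where the answers for vectors and for functions have the same form. We ask what happens on other classes. Do linear methods remain optimal, and does it then matter whether the information is a vector or a function?

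For functions on a non-atomic space, we show that affine methods are exactly optimal on all classes given by pointwise constraints and finitely many integral constraints (Theorem~\ref{T1}). On these classes thresholding and other nonlinear devices give no gain at all. For vectors the statement already fails on the three-dimensional octahedron, and Theorem~\ref{T2} lists all dimensions and noise levels for which it fails on $\ell_1^n$-balls.

The lower bound in \cite{Os} erases parts of a signal that takes two values at each point. General classes require signals with arbitrary finite distributions. Our main tool, Lemma~\ref{L2}, constructs for each such distribution an unbiased noise of any prescribed constant variance under which the conditional mean of the signal is linear. The closest results we know are in \cite{AVR} and \cite{ARB}, where the noise is independent of the signal. Such a noise exists when the ratio of the noise variance to the signal variance is an integer, but it exists for all ratios only if the signal is infinitely divisible. Lemma~\ref{L2} shows that signal-dependent noise removes this obstruction.

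\section{General setting}

Let $T$ be a space with a $\sigma$-finite measure $\mes$, let $H$ be a finite-dimensional real or complex Euclidean space, and put $L_2=L_2(T,H)$. Take arbitrary sets $K(t)\subset H$, a measurable mapping $\Phi\colon T\times H\to\R^d$ and a convex set $C\subset\R^d$. Put
\begin{equation}\label{W}
W=\biggl\{\,x\in L_2:\ x(t)\in K(t)\ \text{a.e.},\ \int_T\Phi(t,x(t))\,dt\in C\,\biggr\},
\end{equation}
where the integral is required to converge absolutely. Examples are finite intersections of weighted $L_p$-balls, $0<p\le\infty$, functions whose support has measure at most a given number, and functions with values in a finite set and prescribed moments. We recover $\Lambda x=\mu x$, where $\mu$ is a measurable scalar function. We assume that $W\ne\emptyset$ and $\Lambda W\subset L_2$.

For $\delta>0$ let $\mathcal Y_\delta(x)$ consist of the random elements $y_\xi$ of $L_2$, jointly measurable in $\xi$ and $t$, such that
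$$\M y_\xi(t)=x(t),\qquad \M|y_\xi(t)-x(t)|^2\le\delta^2\quad\text{a.e.}$$
Here $\M$ denotes expectation. A method is any Borel mapping $\varphi\colon L_2\to L_2$. Its error and the error of optimal recovery are given by
\begin{gather*}
e^2(\Lambda,W,\delta,\varphi)=\sup_{x\in W,\ y_\xi\in\mathcal Y_\delta(x)}\M\|\Lambda x-\varphi(y_\xi)\|^2,\\
E(\Lambda,W,\delta)=\inf_\varphi e(\Lambda,W,\delta,\varphi).
\end{gather*}
A method attaining the infimum is called optimal.

For a scalar function $f\in L_2(T)$ and $g\in L_2$ consider the affine method $\varphi(y)=fy+g$. If $f$ is unbounded, we put $\varphi(y)=0$ whenever $fy\notin L_2$. By Tonelli's theorem,
\begin{equation}\label{R}
\M\|\mu x-fy_\xi-g\|^2\le R(f,g,x):=\|(\mu-f)x-g\|^2+\delta^2\|f\|^2.
\end{equation}
Hence the squared error of this method is at most $\sup_{x\in W}R(f,g,x)$.

Let $Q(W)$ be the set of all functions
\begin{equation}\label{q}
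q(t)=\sum_{i=1}^k\pi_i|x_i(t)-\bar x(t)|^2,\qquad\bar x=\sum_{i=1}^k\pi_ix_i,
\end{equation}
where $k\ge1$, $x_i\in W$, $\pi_i\ge0$ and $\sum\pi_i=1$. Put
$$h(q)=\frac{\delta^2q}{\delta^2+q},\qquad G(q)=\int_T|\mu(t)|^2h(q(t))\,dt.$$
Since $h(q)\le q\le\sum|x_i|^2$, the number $G(q)$ is finite and depends continuously on $\pi=(\pi_1,\ldots,\pi_k)$.

\begin{theorem}\label{T1}
Let the measure on $T$ be non-atomic and let $W$ have the form \eqref{W}. Then for all $\delta>0$
\begin{equation}\label{main}
E^2(\Lambda,W,\delta)=\sup_{q\in Q(W)}G(q)=\inf_{f,g}\,\sup_{x\in W}R(f,g,x).
\end{equation}
If this quantity is finite, the infimum is attained at a pair with $f=\alpha\mu$, $0\le\alpha(t)\le1$, and the method
$$\varphi(y_\xi)(t)=\alpha(t)\mu(t)y_\xi(t)+g(t)$$
is optimal. If moreover $W=-W$, one can take $g=0$.
\end{theorem}

We need two lemmas. In both, $|\cdot|$ is the seminorm of a positive semidefinite quadratic form on a real vector space. The random vector $X$ takes values $x_1,\ldots,x_k$ in this space with probabilities $\pi_i>0$, and $\M X=0$, $\M|X|^2=q>0$. The first lemma is a fractional orientation statement of the type considered in \cite{Hak}. We prove it by the load-balancing argument used in \cite{Haj}.

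\begin{lemma}\label{L1}
There are numbers $\theta_{ij}\ge0$ with $\theta_{ij}+\theta_{ji}=1$ such that
$$\sum_j\pi_j\theta_{ij}|x_i-x_j|^2=q,\qquad i=1,\ldots,k.$$
\end{lemma}

\begin{proof}
Put $d_{ij}=|x_i-x_j|^2$ and $L_i=\sum_j\pi_j\theta_{ij}d_{ij}$. For every admissible $\theta$,
$$\sum_i\pi_iL_i=\frac12\sum_{i,j}\pi_i\pi_jd_{ij}=q.$$
Choose $\theta$ minimizing $\sum\pi_iL_i^2$, and let $A$ be the set of indices at which $L_i$ takes its largest value $L$. If $i\in A$ and $j\notin A$, then $\theta_{ij}d_{ij}=0$. Otherwise we could decrease $\theta_{ij}$ and increase $\theta_{ji}$, changing the minimized sum at the rate $-2\pi_i\pi_jd_{ij}(L_i-L_j)<0$. Therefore, with $\pi(A)=\sum_{i\in A}\pi_i$,
$$\pi(A)L=\frac12\sum_{i,j\in A}\pi_i\pi_jd_{ij}
=\pi(A)\sum_{i\in A}\pi_i|x_i|^2-\Bigl|\sum_{i\in A}\pi_ix_i\Bigr|^2\le\pi(A)q.$$
So all $L_i$ are at most $q$. Their mean is $q$, so they all equal $q$.
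\end{proof}

\begin{lemma}\label{L2}
For every $\sigma>0$ there is a joint distribution of $X$ and a random vector $Y$ with finitely many values such that
\begin{equation}\label{XY}
\M(Y\mid X)=X,\quad\M(|Y-X|^2\mid X)=\sigma^2,\quad\M(X\mid Y)=\frac q{q+\sigma^2}\,Y.
\end{equation}
Consequently, $\M|X-\M(X\mid Y)|^2=\sigma^2q/(\sigma^2+q)$.
\end{lemma}

\begin{proof}
First let $\sigma^2\le q$, so that $a=q/(q+\sigma^2)\in[1/2,1)$. Let $X'$ be an independent copy of $X$. Given $X=x_i$ and $X'=x_j$, choose case I with probability $\theta_{ij}$ and case II with probability $\theta_{ji}$. In case I let
$$w=\begin{cases}1-a&\text{with probability }(1-a)/a,\\
1&\text{with probability }(2a-1)/a.\end{cases}$$
In case II let $w=a$. Put $Z=wX+(1-w)X'$ and $Y=Z/a$.

In both cases $w$ has mean $a$. Its variance is $(1-a)(2a-1)$ in case I and zero in case II. Since
$$Z-aX=(1-a)X'+(w-a)(X-X'),$$
we get $\M(Z\mid X)=aX$ and, by Lemma~\ref{L1},
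\begin{multline*}
\M(|Z-aX|^2\mid X=x_i)=(1-a)^2q+(1-a)(2a-1)\sum_j\pi_j\theta_{ij}|x_i-x_j|^2\\
=a(1-a)q=a^2\sigma^2.
\end{multline*}
This proves the first two equalities in \eqref{XY}.

Put $(U,V)=(X,X')$ in case I and $(U,V)=(X',X)$ in case II. The event $(U,V)=(x_i,x_j)$ occurs together with either case with the same probability $\pi_i\pi_j\theta_{ij}$. Thus, given $(U,V)$, there are three outcomes:
$$\begin{array}{lll}
Z=U,&X=U,&\text{with probability }(2a-1)/(2a),\\
Z=(1-a)U+aV,&X=U,&\text{with probability }(1-a)/(2a),\\
Z=(1-a)U+aV,&X=V,&\text{with probability }a/(2a).
\end{array}$$
It follows that $\M(X\mid U,V,Z)=Z$, which gives the third equality.

Now suppose that $(X,Y_1)$ satisfies \eqref{XY} with $\sigma_1$. Then $\M Y_1=0$ and $\M|Y_1|^2=q+\sigma_1^2$. For $\sigma_2^2\le q$ apply the construction to $Y_1$, choosing $Y_2$ conditionally independent of $X$ given $Y_1$. Then $\M(Y_2\mid X)=X$, the conditional variances add up to $\sigma_1^2+\sigma_2^2$, and
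$$\M(X\mid Y_2)=\frac q{q+\sigma_1^2}\,\M(Y_1\mid Y_2)=\frac q{q+\sigma_1^2+\sigma_2^2}\,Y_2.$$
Finitely many such steps reach any $\sigma$. Finally, with $a=q/(q+\sigma^2)$,
$$\M|X-aY|^2=(1-a)^2q+a^2\sigma^2=\frac{\sigma^2q}{\sigma^2+q}.\qedhere$$
\end{proof}

We also use Lyapunov's theorem in the following form \cite{DWW}. Suppose that the measure is non-atomic, $\psi\in L_1(A,\R^D)$, and $p_1,\ldots,p_k\ge0$ are measurable functions with sum $1$. Then $A$ can be partitioned into sets $A_i$ with $\int_{A_i}\psi\,dt=\int_Ap_i\psi\,dt$.

\begin{proof}[Proof of Theorem~\ref{T1}]
1. The lower bound. As in the minimax Bayes method \cite{Pi}, \cite{DJ}, we condition a product distribution on the class. The conditioning event will be rare here, and a large deviation estimate will compensate for this.

Fix a function $q$ of the form \eqref{q} with $G(q)>0$, a method $\varphi$ and $\varepsilon\in(0,1)$. We prove that $e^2(\Lambda,W,\delta,\varphi)\ge G(q)$. By continuity, we may assume that the $\pi_i$ are positive and rational.

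Let $X$ equal the basis vector $e_i$ of $\R^k$ with probability $\pi_i$. For $v\in H^k$ and $c\in\R^k$ put $|c|_v=|\sum c_iv_i|$ and $q_v=\M|X-\pi|_v^2$. For $v(t)=(x_1(t),\ldots,x_k(t))$ we have $q_{v(t)}=q(t)$. If $q_v>0$, apply Lemma~\ref{L2} to $X-\pi$ with the seminorm $|\cdot|_v$ and $\sigma^2=(1-\varepsilon/2)\delta^2$. Adding $\pi$ back, we obtain a finitely valued $Y$ with $\M(Y\mid X)=X$ and
\begin{equation}\label{loc}
\M(|Y-X|_v^2\mid X)<\delta^2,\qquad\M|X-\M(X\mid Y)|_v^2>(1-\varepsilon)h(q_v).
\end{equation}
For this fixed pair $(X,Y)$, the inequalities \eqref{loc} hold in a neighbourhood of $v$.

Countably many such neighbourhoods cover $\{v:q_v>0\}$. Take their preimages under $t\mapsto v(t)$, make them disjoint, and keep a sufficiently large finite number of them. We get disjoint sets $T_1,\ldots,T_L$ and pairs $(X_l,Y_l)$ satisfying \eqref{loc} for $v=v(t)$, $t\in T_l$, such that
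$$r:=\sum_{l=1}^L\M\|X_l-\M(X_l\mid Y_l)\|_l^2\ge(1-\varepsilon)G(q)-\varepsilon,$$
where
$$\|c\|_l^2=\int_{T_l}|\mu(t)|^2|c|_{v(t)}^2\,dt.$$

Let $N$ be such that all $N\pi_i$ are integers. By Lyapunov's theorem, split each $T_l$ into sets $T_{l1},\ldots,T_{lN}$, each of which carries exactly $1/N$ of the integral over $T_l$ of every function
$$\Phi(t,x_i(t)),\qquad|\mu(t)|^2\operatorname{Re}(x_i(t),x_j(t)),\qquad1\le i,j\le k.$$
Split $T_0=T\setminus\bigcup_lT_l$ into sets $A_1,\ldots,A_k$ with
$$\int_{A_i}\Phi(t,x_i(t))\,dt=\pi_i\int_{T_0}\Phi(t,x_i(t))\,dt.$$
For an array $\mathbf c=(c^{ln})$ of vectors of $\R^k$, define $x_{\mathbf c}\in L_2$ to be $x_i$ on $A_i$ and $\sum_ic^{ln}_ix_i$ on $T_{ln}$.

Take independent pairs $(X^{ln},Y^{ln})$ distributed as $(X_l,Y_l)$, and denote the resulting arrays by $\bX$ and $\bY$. Given $\bX$, the random function $x_{\bY}$ belongs to $\mathcal Y_\delta(x_{\bX})$ by \eqref{loc}. Let $\mathcal A$ be the event that, for all $l$ and $i$, exactly $N\pi_i$ of the vectors $X^{l1},\ldots,X^{lN}$ equal $e_i$. On $\mathcal A$ we have $x_{\bX}(t)\in K(t)$ a.e.\ and
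$$\int_T\Phi(t,x_{\bX}(t))\,dt=\sum_i\pi_i\int_T\Phi(t,x_i(t))\,dt\in C,$$
so $x_{\bX}\in W$. For each $l$ the vector of counts has at most $(N+1)^k$ possible values, and $N\pi$ is the most probable of them. Hence
\begin{equation}\label{PA}
\PP(\mathcal A)\ge(N+1)^{-kL}.
\end{equation}

In $L_2(T_{ln},H)$ project $\varphi(x_{\bY})$ onto the convex hull of $\mu x_1,\ldots,\mu x_k$. This does not increase the distance to $\mu x_{\bX}$. We obtain probability vectors $\widehat c^{\,ln}$, depending only on $\bY$, such that
$$\|\mu x_{\bX}-\varphi(x_{\bY})\|^2\ge D:=\frac1N\sum_{l,n}\|X^{ln}-\widehat c^{\,ln}\|_l^2.$$
Put
$$D'=\frac1N\sum_{l,n}\M\bigl(\|X^{ln}-\M(X^{ln}\mid Y^{ln})\|_l^2\bigm|Y^{ln}\bigr).$$
The $LN$ terms of each sum lie in $[0,B]$, where $B=\max_{l,i,j}\|e_i-e_j\|_l^2+1$ does not depend on $N$. The terms of $D'$ are independent, and $\M D'=r$. Given $\bY$, the terms of $D$ are independent, and $\M(D\mid\bY)\ge D'$ because the conditional mean minimizes the quadratic deviation. Applying Hoeffding's inequality \cite{Ho} to $D'$, and conditionally on $\bY$ to $D$, we get
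$$\PP(D<r-2\varepsilon)\le2\exp\Bigl(-\frac{2\varepsilon^2N}{LB^2}\Bigr).$$
Together with \eqref{PA}, this shows that $\PP(D<r-2\varepsilon\mid\mathcal A)\to0$ as $N\to\infty$.

The event $\mathcal A$ depends only on $\bX$, so $e^2(\Lambda,W,\delta,\varphi)\ge\M(D\mid\mathcal A)$. Consequently,
$$e^2(\Lambda,W,\delta,\varphi)\ge r-2\varepsilon\ge(1-\varepsilon)G(q)-3\varepsilon.$$
Letting $\varepsilon\to0$, we obtain $E^2(\Lambda,W,\delta)\ge S:=\sup_{q\in Q(W)}G(q)$.

2. The upper bound. By \eqref{R}, $E^2(\Lambda,W,\delta)\le\inf_{f,g}\sup_xR(f,g,x)$. So we may assume that $S<\infty$, and it suffices to find a point common to all the sets
$$\Omega_x=\{\,(f,g):f=\alpha\mu,\ 0\le\alpha\le1,\ R(f,g,x)\le S\,\},\qquad x\in W.$$
Each $\Omega_x$ is a convex subset of the Hilbert space $L_2(T)\times L_2$, and it is closed by Fatou's lemma. It is bounded, since $\delta\|f\|\le\sqrt S$ and $\|g\|\le\sqrt S+\|\mu x\|$. Hence it is weakly compact, and it is enough to consider finitely many functions $x_1,\ldots,x_k\in W$.

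Choose $\pi$ in \eqref{q} so as to maximize $G(q)$, and put
$$\alpha=\frac q{q+\delta^2},\qquad f=\alpha\mu,\qquad g=(1-\alpha)\mu\bar x.$$
Replacing $\pi$ by $(1-s)\pi+se_i$ replaces $q$ by $(1-s)q+s(1-s)|x_i-\bar x|^2$. We may differentiate $G$ at $s=0$ under the integral sign, because $0\le h'\le1$. Since $h'(q)=(1-\alpha)^2$, maximality gives
$$\int_T|\mu|^2(1-\alpha)^2\bigl(|x_i-\bar x|^2-q\bigr)\,dt\le0.$$
Using the identity $(1-\alpha)^2q+\delta^2\alpha^2=h(q)$, we find
$$R(f,g,x_i)=\int_T|\mu|^2\bigl((1-\alpha)^2|x_i-\bar x|^2+\delta^2\alpha^2\bigr)\,dt\le G(q)\le S$$
for every $i$, as required.

If $W=-W$, then $2R(f,0,x)\le R(f,g,x)+R(f,g,-x)$, so $g$ may be dropped.
\end{proof}

\section{Recovery from random vectors}

On $T=[0,n]$ consider the recovery of $x$ itself on the class given by $|x(t)|\le1$ and $\int_T|x(t)|\,dt\le1$. Put $\lambda=n\delta^2$. By \eqref{R}, the method $y/(1+\lambda)$ has squared error at most $\lambda/(1+\lambda)$. It is optimal for every $\delta$: apply Theorem~\ref{T1} with the functions $\pm\chi_{[i-1,i]}$ and equal weights, which give $q=1/n$.

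Now replace the interval by $T=\{1,\ldots,n\}$ with the counting measure. The class becomes the octahedron
$$B_1^n=\Bigl\{\,x\in\R^n:\sum_i|x_i|\le1\,\Bigr\},$$
and the answer changes.

\begin{theorem}\label{T2}
Let $\Lambda$ be the identity, $W=B_1^n$, $\lambda=n\delta^2$ and $k=\lfloor\lambda\rfloor+1$. The least squared error of an affine method $y\mapsto Ay+g$ is $\lambda/(1+\lambda)$, and it is attained by $y/(1+\lambda)$. This method is optimal among all methods if and only if
\begin{equation}\label{cond}
(\lambda-k+1)(k-\lambda)\le k(k+1)\delta^2.
\end{equation}
In particular, no affine method is optimal if $n\ge3$ and $\delta^2<(n-2)/n^2$.
\end{theorem}

\begin{proof}
Put $a=1/(1+\lambda)$. The method $ay$ has squared error at most $(1-a)^2+a^2\lambda=1-a$. Take a uniformly random vertex $\pm e_i$ as the signal, and add an independent error with independent coordinates $\pm\delta$. The mean squared error of $Ay+g$ is then
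$$n^{-1}\|I-A\|_F^2+\delta^2\|A\|_F^2+|g|^2\ge1-a,$$
where $\|\cdot\|_F$ is the Frobenius norm. This proves the first assertion.

Put
$$s=a^2(1+\delta^2)=a^2+\frac{a(1-a)}n,\qquad\ell(u)=u^2-\Bigl(u-\frac1k\Bigr)\Bigl(u-\frac1{k+1}\Bigr).$$
The function $\ell$ is affine, $1/(k+1)<a\le1/k$, and \eqref{cond} is equivalent to $s\ge\ell(a)$.

1. Sufficiency. Let $P$ be the convex hull of $(0,0)$ and the points $(1/j,1/j^2)$, $1\le j\le n$. We have $(a,a)\in P$ and $a/n\le s\le a$. If $k<n$, then $(a,\ell(a))\in P$. If $k\ge n$, then $(a,a/n)\in P$. So \eqref{cond} implies $(a,s)\in P$.

For $1\le j\le n$, choose at random $j$ vertices lying on distinct axes. Let $Z$ be their mean, and let $X$ be a random one of them. Then $(X,Z)=|Z|^2=1/j$, where $(\cdot,\cdot)$ is the scalar product. For $j=0$ let $Z=0$ and let $X$ be a random vertex. In each case $\M(X\mid Z)=Z$. Since $(a,s)\in P$, some mixture of these distributions satisfies
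$$\M(X,Z)=\M|Z|^2=a,\qquad\M(X,Z)^2=s.$$
The mixture is invariant under permutations and sign changes of the coordinates. Hence, given $X=e_1$, the coordinate $Z_1$ has mean $a$ and variance $s-a^2=a^2\delta^2$. Each other coordinate has mean zero and variance $(a-s)/(n-1)=a^2\delta^2$. The same holds at every vertex, so $Y=Z/a$ is admissible information about $X$. Thus
$$E^2(\Lambda,W,\delta)\ge\M|X-\M(X\mid Y)|^2=1-\M|Z|^2=1-a.$$

2. Necessity. We use an inequality due essentially to Bollob\'as \cite{Bo}:
\begin{equation}\label{Bol}
\sum z_i^3\ge\ell\Bigl(\sum z_i^2\Bigr)\qquad\text{if }z_i\ge0,\ \sum z_i\le1.
\end{equation}
To prove it, suppose first that $\sum z_i=1$. Take a minimizer of the difference of the two sides with the fewest nonzero coordinates. When $z_i+z_j$ and the other coordinates are fixed, the difference is affine in $z_iz_j$. If $0<z_i<z_j$, its slope must vanish, and we could merge the two coordinates. So the minimizer has, for some $m$, exactly $m$ nonzero coordinates, all equal to $1/m$. The difference is then $(1/m-1/k)(1/m-1/(k+1))\ge0$. If $\sum z_i<1$, append $N$ equal coordinates to make the sum $1$ and let $N\to\infty$.

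Let $\mathcal P$ be the set of joint distributions of $X\in B_1^n$ and $Y\in\R^n$ with $\M(Y\mid X)=X$ and $\M((Y_i-X_i)^2\mid X)\le\delta^2$ for all $i$. This set is convex and tight. It is weakly closed, since its defining conditions can be tested against continuous nonnegative functions of $X$. In a weak limit the equalities survive by uniform integrability, and the inequalities by lower semicontinuity.

For bounded continuous $\varphi$, the quantity $\M|X-\varphi(Y)|^2$ is continuous and affine on the compact set $\mathcal P$, and it is convex in $\varphi$. By the minimax theorem \cite{Fan},
$$\max_{\mathcal P}\,\inf_\varphi\M|X-\varphi(Y)|^2=\inf_\varphi\,\max_{\mathcal P}\M|X-\varphi(Y)|^2\ge E^2(\Lambda,W,\delta).$$
The inner infimum on the left is $\M|X-\M(X\mid Y)|^2$. So if $E^2(\Lambda,W,\delta)=1-a$, some distribution in $\mathcal P$ satisfies
\begin{multline*}
1-a\le\M|X-\M(X\mid Y)|^2\le\M|X-aY|^2\\
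=(1-a)^2\M|X|^2+a^2\M|Y-X|^2\le1-a.
\end{multline*}
Equality holds throughout. Therefore $X$ is almost surely a vertex, all conditional variances equal $\delta^2$, and $\M(X\mid Y)=Z:=aY$. It follows that $\M|Z|^2=a$, $\M(X,Z)^2=s$ and $|Z_i|\le\PP(X=\pm e_i\mid Y)$. In particular $\sum|Z_i|\le1$, and \eqref{Bol} gives
$$s=\M\sum_i\PP(X=\pm e_i\mid Y)Z_i^2\ge\M\sum_i|Z_i|^3\ge\M\ell(|Z|^2)=\ell(a).$$
This is \eqref{cond}. For $k=1$ it reads $\lambda\ge1-2/n$, which gives the last assertion.
\end{proof}

In general, one atom is enough to destroy the conclusion of Theorem~\ref{T1}.

\begin{proposition}
Let $T$ contain an atom $T_1$ whose complement has positive measure, and let $H=\R$. For all $\delta,c>0$ there are a class \eqref{W} and a bounded multiplier for which the error of every affine method exceeds $cE(\Lambda,W,\delta)$.
\end{proposition}

\begin{proof}
Take $T_2\subset T\setminus T_1$ of finite positive measure, $\mu=\chi_{T_2}$ and
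$$W=\{\,0,\ \chi_{T_2}+b\chi_{T_1},\ \chi_{T_2}-b\chi_{T_1}\,\},\qquad b>0.$$
This class has the form \eqref{W}. Indeed, let $K(t)$ be $\{0,\pm b\}$ on $T_1$, $\{0,1\}$ on $T_2$ and $\{0\}$ elsewhere, and require that the mean of $x$ over $T_2$ equal the mean of $|x|/b$ over $T_1$.

Let $y_1$ be the value of $y$ on $T_1$. The method $b^{-1}|y_1|\chi_{T_2}$ has squared error at most $\delta^2b^{-2}\mes T_2$. For an affine method and the error $\pm\delta\chi_{T_2}$, the mean squared deviation is convex in $x$. So its maximum on $W$ is at least the average of its values at $0$ and $\chi_{T_2}$. Projecting the method onto $\chi_{T_2}$, we bound this average from below by
$$\min_{u\in\R}\bigl((1-u)^2/4+\delta^2u^2\bigr)\mes T_2=h(1/4)\mes T_2.$$
It remains to take $b$ large.
\end{proof}

\section{Recovery of derivatives of positive definite functions}

From now on $T=\R$, $H=\mathbb C$, and $F$ is the unitary Fourier transform. For integers $0\le k<r$ and $M>0$ put
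$$P^r_M=\biggl\{\,x\in L_2(\R):\ 0\le Fx\le M\ \text{a.e.},\ \int_\R t^{2r}Fx(t)\,dt\le1\,\biggr\}.$$
These are covariance functions of stationary processes with a bounded spectral density and a bound on the variance of the $r$th derivative. The class is not symmetric. We recover $x^{(k)}$ in $L_2(\R)$ from $y_\xi\in\mathcal Y_\delta(Fx)$, and denote the error of optimal recovery by $E(D^k,P^r_M,\delta)$. By Plancherel's theorem, this is the problem of Section~2 with $W=FP_M^r$ and $\mu(t)=(it)^k$. The constraints on $W$ ensure that $\mu W\subset L_2$.

For $0\le s\le1$ let $U(s)\in[0,M/2]$ be the root of the equation
$$\frac{\delta^4(1-2U/M)}{(\delta^2+U(M-U))^2}=s^{2(r-k)}.$$
The root is unique, since the left side decreases from $1$ to $0$ on $[0,M/2]$. Put $U(s)=0$ for $s>1$, and
\begin{gather*}
t_\delta=\biggl(2\int_0^1s^{2r}U(s)\,ds\biggr)^{-\frac1{2r+1}},\qquad u(t)=U(|t|/t_\delta),\\
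q=u(M-u),\qquad\alpha=\frac q{q+\delta^2}.
\end{gather*}

\begin{theorem}
For all $\delta>0$
$$E(D^k,P_M^r,\delta)=\delta\biggl(\int_{|t|\le t_\delta}t^{2k}\alpha(t)\,dt\biggr)^{1/2},$$
and an optimal method is
$$\varphi(y_\xi)=F^{-1}\bigl((it)^k(\alpha(t)y_\xi(t)+(1-\alpha(t))u(t))\bigr).$$
\end{theorem}

\begin{proof}
We have $\int t^{2r}u\,dt=1$, and the square of the stated error is $G(q)$.

1. The lower bound. Let $(f,g)$ be any pair, $I=[-t_\delta,t_\delta]$ and $p=u/M$. By Lyapunov's theorem there is $A\subset I$ such that $\int_A\psi\,dt=\int_Ip\psi\,dt$ both for $\psi=t^{2r}$ and for $\psi=|(\mu-f)M-g|^2-|g|^2$. Then $M\chi_A\in W$, and
\begin{multline*}
R(f,g,M\chi_A)\ge\int_I\bigl(p|(\mu-f)M-g|^2+(1-p)|g|^2+\delta^2|f|^2\bigr)\,dt\\
\ge\int_I\bigl(q|\mu-f|^2+\delta^2|f|^2\bigr)\,dt\ge G(q).
\end{multline*}
By \eqref{main}, $E^2(D^k,P_M^r,\delta)\ge G(q)$.

2. The upper bound. Put $\varkappa=Mt_\delta^{-2(r-k)}$. By the definition of $U$,
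$$t^{2k}(1-\alpha)^2(M-2u)\le\varkappa t^{2r},$$
with equality on $I$, while $u=0$ outside $I$. For $v\in W$ we have $0\le v\le M$, and so $(v-u)^2\le q+(M-2u)(v-u)$. Therefore
\begin{multline*}
R(\alpha\mu,(1-\alpha)\mu u,v)=\int_\R t^{2k}\bigl((1-\alpha)^2(v-u)^2+\delta^2\alpha^2\bigr)\,dt\\
\le G(q)+\varkappa\int_\R t^{2r}(v-u)\,dt\le G(q).\qedhere
\end{multline*}
\end{proof}

As in the Sobolev case \cite{Os}, the method ignores the information outside a finite segment. Inside the segment it shrinks the data towards $u$ rather than towards zero.

\section{Recovery of the solution of the heat equation}

Let $u(\tau,\cdot)$ be the solution of the heat equation on $\R$ at time $\tau>0$ with initial value $u_0$. Its Fourier transform is $\mu Fu_0$, where $\mu(t)=e^{-t^2\tau}$. For $p>2$ we assume that $u_0$ belongs to the weak-type class
$$V_p=\bigl\{\,u_0\in L_2(\R):\ \mes\{|Fu_0|>s\}\le s^{-p}\ \text{for all }s>0\,\bigr\}.$$
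We recover $u(\tau,\cdot)$ in $L_2(\R)$ from $y_\xi\in\mathcal Y_\delta(Fu_0)$, and denote the error of optimal recovery by $E(\tau,V_p,\delta)$. This class has infinitely many constraints, and we reach it by approximation from inside.

Put
$$\gamma(t)=(2|t|)^{-1/p},\qquad\rho=\gamma^2+\delta^2,\qquad\psi=\delta^2\mu/\rho.$$
On $(0,\infty)$ the function $\rho$ is logarithmically convex, so $\psi$ is strictly logarithmically concave. Also $\psi$ vanishes at $0$ and at infinity, so it first increases and then decreases. The function
$$s\mapsto\int_0^s(\psi(t)-\psi(s))\rho(t)\,dt$$
vanishes at $0$, has derivative $-\psi'(s)\int_0^s\rho\,dt$, and tends to a positive limit. Hence it has a unique positive zero $t_\delta$, which lies to the right of the maximum point of $\psi$. Put
$$b(t)=\psi(\max\{|t|,t_\delta\}).$$

\begin{theorem}
For all $\delta,\tau>0$ and $p>2$
$$E(\tau,V_p,\delta)=\biggl(\int_\R\bigl(\delta^2e^{-2t^2\tau}-\rho(t)b^2(t)\bigr)\,dt\biggr)^{1/2},$$
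and an optimal method is
$$\varphi(y_\xi)=F^{-1}\bigl((e^{-t^2\tau}-b(t))y_\xi(t)\bigr).$$
\end{theorem}

\begin{proof}
Let $\mathcal C$ be the set of even functions $c$ that are non-increasing in $|t|$ and satisfy $0\le c\le\mu$. Then $b\in\mathcal C$. Put
$$J(c)=\int_\R\bigl(c^2\gamma^2+\delta^2(\mu-c)^2\bigr)\,dt=\int_\R\bigl(\rho c^2-2\rho\psi c+\delta^2\mu^2\bigr)\,dt.$$
By the choice of $t_\delta$, $\int\rho(b-\psi)b\,dt=0$. So $J(b)$ is the square of the stated error.

The function $b-\psi$ vanishes for $|t|\ge t_\delta$. On $(0,t_\delta)$ it changes sign once, from plus to minus, and $\int_0^{t_\delta}\rho(b-\psi)\,dt=0$. Hence $\int\rho(b-\psi)c\,dt\ge0$ for $c\in\mathcal C$, and
\begin{equation}\label{iso}
J(c)-J(b)=\int_\R\rho(c-b)^2\,dt+2\int_\R\rho(b-\psi)c\,dt\ge0.
\end{equation}

We write $c^*$ for the symmetric decreasing rearrangement of $|c|$. We use the Hardy--Littlewood inequality $\int|cx|\,dt\le\int c^*x^*\,dt$, together with the fact that its right side is the supremum of its left side over all $x$ with a given rearrangement \cite[Chapter~2]{BS}. Note that $FV_p=\{x\in L_2:x^*\le\gamma\}$.

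1. The lower bound. Let $\gamma_n\uparrow\gamma$ a.e.\ be nonnegative even step functions with compact support, non-increasing in $|t|$. Put $W_n=\{x:x^*\le\gamma_n\ \text{a.e.}\}\subset FV_p$. This class is defined by the finitely many constraints $\mes\{|x|>s\}\le\mes\{\gamma_n>s\}$, where $s$ runs over the values of $\gamma_n$, including $0$. So it has the form \eqref{W}, and $W_n=-W_n$.

By Theorem~\ref{T1}, there is a function $c=(1-\alpha)\mu$ with $0\le c\le\mu$ such that
$$E^2(\Lambda,W_n,\delta)=\sup_{x\in W_n}\|cx\|^2+\delta^2\|\mu-c\|^2\ge\|c^*\gamma_n\|^2+\delta^2\|\mu-c^*\|^2.$$
Since $c^*\in\mathcal C$, it follows from \eqref{iso} that
$$E^2(\tau,V_p,\delta)\ge E^2(\Lambda,W_n,\delta)\ge J(b)-\int_\R\mu^2(\gamma^2-\gamma_n^2)\,dt.$$
The last integral tends to zero, because $\mu\gamma\in L_2(\R)$ for $p>2$.

2. The upper bound. If $x^*\le\gamma$, then $\|bx\|\le\|b\gamma\|$. Hence $R(\mu-b,0,x)\le J(b)$, and it remains to apply \eqref{R}.
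\end{proof}

In contrast with the Sobolev case \cite{Os}, this method uses the information at all frequencies.

\end{document}
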